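\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite,lettrine}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\T}{^{\top}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{The Exact Range of Optimal Real-Time Responses in Desalination and Other Fixed-Ratio Conversion Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the optimal real-time dispatch of a multi-commodity plant can respond to a shock such as a renewable surplus. Units have fixed conversion ratios, commodities are netted or stored without loss, costs are separable and convex, and uncertainty is any finite scenario tree. To each unit and shock direction we attach an interval determined by the conversion matrix. Every instance has an optimal policy whose slopes lie in this interval. Conversely, every curve on a bounded range whose slopes stay in a compact part of its interior is the unique optimal response in some instance. We compute the interval explicitly for every plant, and we list the plants whose dispatch is always monotone in renewable energy. For a hybrid thermal and reverse-osmosis desalination plant whose electricity is netted over several periods, adding either a water tank or a battery preserves monotone dispatch. With both, any Lipschitz curve on a bounded range is the optimal response for suitable convex costs and scenarios. All slopes of the response to renewables can be approached with time-invariant costs and i.i.d.\ renewables as the only uncertainty.
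\end{abstract}

\section{Introduction}\label{sec:intro}
\lettrine{T}{hreshold} rules let an operator run a flexible plant without knowing much about the weather: as renewable energy accumulates, loads go up and generators go down. Alahmed, Botterud, and Amin \cite{ABA} established such a rule for a water desalination plant (WDP) that combines a thermal plant (TDP), which produces water and electricity, with a reverse osmosis plant (RODP), which turns electricity into water. Their optimality theorem assumes a known renewable total, a slack water demand, and no storage. They treat the multistage problem with a receding-horizon policy and leave storage open.

Tanks, batteries, water contracts, and fuel quotas each add a commodity that links the decision periods, and dynamic programming soon becomes impractical. It is then important to know what the plant's design alone implies about its optimal policy. Which units must move monotonically? How strongly can they react? Is there a point beyond which no structure is left?

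This paper answers these questions for all plants with fixed conversion ratios, lossless storage, and separable convex costs.

\subsection{Related Work}
Threshold policies under net energy metering (NEM) are known for prosumers \cite{AT}, energy communities \cite{JTZ}, and WDPs \cite{ABA}. Battery operation under NEM with perfect foresight is solved in \cite{ELABA}. Describing a multi-commodity plant by a conversion matrix is standard for energy hubs \cite{GA}.

Monotone policies under uncertainty are usually obtained from a property that dynamic programming preserves \cite{SM}. Examples include supermodularity \cite{Topkis} and the structures behind serial inventory and queueing systems \cite{CS,GY,Zipkin}. Chen, Hu, and He \cite{CHH} proved a preservation theorem special to two dimensions, and our positive results for two commodities are close to it. Chen, Long, and Qi \cite{CLQ} characterized the constraint sets that preserve supermodularity in a parametric optimization. When such a property fails, these results do not say whether the policy is still monotone, or what else it can do.

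The closest line of work is the qualitative sensitivity theory of Granot and Veinott \cite{GV}, extended to separable convex programs in \cite{GGZ} and to multicommodity production planning in \cite{CGV}. It describes the responses of one program through the elementary vectors of its constraint matrix. For a stochastic program, that matrix grows with the scenario tree. We treat all trees at once and express the answer through the plant's own matrix.

Our realization theorem is in the spirit of Boldrin and Montrucchio \cite{BM}, who showed that arbitrary smooth policies are optimal for suitable concave payoffs and discount factors. They choose the joint payoff freely. Here the technology is given, and each cost is a function of one variable.

\subsection{Main Contributions}
We assign to each unit $j$ and shock direction $u$ a \emph{response interval} $I_j(u)$. Within the model of \S\ref{sec:form}, we prove the following.

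First, $I_j(u)$ is the closed range of slopes that optimality can force, over all costs and finite scenario trees. Apart from its endpoints, it is the only restriction on the response curve over a bounded range (Theorem~\ref{thm:range}).

Second, we compute $I_j(u)$ for every plant (Theorem~\ref{thm:formula}). In particular, consider a connected plant of rank at least three in which three distinct technologies share a commodity. Then $I_j(u)=\R$ for every unit that is not parallel to the shock.

Third, we classify the connected plants whose units are all monotone in renewable energy in every instance (Theorem~\ref{thm:class}). Besides two network families, the only such plant is the hybrid WDP.

Fourth, we determine which storage devices preserve monotone dispatch in the WDP of \cite{ABA}, taking conversion ratios as fixed (Corollary~\ref{cor:WDP}). A tank does, and so does a battery. Under multi-period netting, the two together do not.

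The negative results concern the worst case over convex costs, and they make no claim about typical data. They do not need correlated uncertainty: the slopes in response to renewables can be approached with i.i.d.\ renewables and time-invariant costs (Proposition~\ref{prop:iid}).

\subsection{Major Mathematical Symbols and Paper Organization}
Table~\ref{tab:symbols} collects the notation. We formulate the problem in \S\ref{sec:form} and characterize optimal responses in \S\ref{sec:opt}. Monotone plants and WDPs are treated in \S\ref{sec:special}, two examples in \S\ref{sec:num}, and open directions in \S\ref{sec:conc}. Appendix~\ref{app:iid} covers independent renewables, and Appendix~\ref{app:proofs} contains all proofs.

\begin{table}[ht]
\centering
\caption{Major variables and parameters}\label{tab:symbols}
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Description\\ \midrule
$d,\ n$ & Numbers of commodities and units\\
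$A,\ a_j$ & Conversion matrix and its $j$th column\\
$x,\ y$ & Unit levels and commodity positions\\
$v,\ g_v$ & Scenario node and its exogenous flow\\
$C_{vj},\ P_{vi}$ & Unit cost and commodity payment\\
$u,\ s$ & Direction and size of a shock\\
$\Ec,\ I_j(u)$ & Elimination closure and response interval\\
$\alpha,\ \eta$ & Water per unit of electricity, RODP and TDP\\
$e_i,\ \epsilon_k$ & Coordinate vectors of commodities and units\\
\bottomrule
\end{tabular}
\end{table}

\section{Plant Framework and Dispatch Problem}\label{sec:form}
\subsection{Plant Resources}
The plant keeps a \emph{position} $y_i$ in each of $d$ commodities. A position is either a running net total over the billing period or a storage level. Commodity $1$ is electricity. Running unit $j$ at level $x_j$ adds $x_ja_j$ to $y$. The \emph{plant} is the matrix $A=[a_1\cdots a_n]\in\R^{d\times n}$, which has no zero row or column.

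Unit $j$ \emph{touches} commodity $i$ if $a_{ij}\neq0$. A \emph{grid unit} is one whose column is a multiple of $e_1$. With electricity and water as the commodities, the RODP and TDP are
\begin{equation}\label{eq:wdp}
a_r=(-1,\alpha)\T,\qquad a_h=(1,\eta)\T,\qquad \alpha,\eta>0 .
\end{equation}

We call a plant \emph{reduced} if no two columns are proportional and the bipartite graph of units and the commodities they touch is connected. This is only a normalization. Separate components are dispatched independently, and proportional units have the same response interval up to scale.

\subsection{Payments and Storage}
An \emph{instance} specifies a finite scenario tree with positive probabilities and, at each node $v$, an exogenous flow $g_v\in\R^d$, unit costs $C_{vj}$, and payments $P_{vi}$. Each cost and payment is a closed proper convex function from $\R$ to $\R\cup\{\infty\}$. Each $C_{vj}$ has a bounded domain, which encodes the flow limits. No independence or Markov property is assumed.

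NEM over a billing period is the payment $\pi^+[-y_1]^+-\pi^-[y_1]^+$ at the leaves, with $\pi^+\ge\pi^-$. A quota is also a payment at the leaves. A lossless tank or battery has an infinite payment outside its capacity at every node. A battery behind a multi-period net meter is a commodity $i$ with a charger unit $e_i-e_1$.

A commodity traded at a linear price needs no position, because its revenue can be included in the unit costs. Thus, for finitely many scenarios, the multistage problem of \cite{ABA} is the case $d=1$, including its concave conversion functions.

\subsection{Profit-Maximizing Real-Time Dispatch}
At node $v$ the operator sees the position $y$ and chooses $x$ before learning the child $v'$. With profit written as negative cost, the optimal dispatch solves
\begin{align}
V_v(y)&=\min_{x\in\R^n}\Big\{\sum_j C_{vj}(x_j)+G_v(y+Ax)\Big\},\label{eq:V}\\
G_v(z)&=\sum_i P_{vi}(z_i)+\mathbb{E}_v\big[V_{v'}(z+g_{v'})\big],\label{eq:G}
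\end{align}
where the expectation is zero at a leaf. An \emph{optimal policy} selects a minimizer $x_v^*(y)$ whenever $V_v(y)<\infty$.

\section{Optimal Plant Dispatch}\label{sec:opt}
For $b,b'\in\R^d$ and a unit $k$, define
\begin{equation}\label{eq:wedge}
b\wedge_k b':=(a_k\T b')\,b-(a_k\T b)\,b' .
\end{equation}
The \emph{elimination closure} $\Ec$ is the smallest set that contains $e_1,\dots,e_d$ and is closed under scalar multiples and all operations $\wedge_k$. The \emph{response interval} is
\begin{equation}\label{eq:I}
I_j(u):=\overline{\conv}\Big(\{0\}\cup\Big\{-\frac{u\T b}{a_j\T b}: b\in\Ec,\ a_j\T b\ne0\Big\}\Big).
\end{equation}

The operation has a simple meaning. Suppose that one scenario requires $b\T y=0$, another requires $b'^{\top}y=0$, and unit $k$ can move before the scenario is revealed. Then both can be met only if $(b\wedge_kb')\T y=0$ already holds.

\subsection{Optimal Responses}
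\begin{theorem}[Exact range of responses]\label{thm:range}
Fix any plant.

(a) Every instance has an optimal policy such that
\[
\frac{x^*_{vj}(y+su)-x^*_{vj}(y)}{s}\in I_j(u)
\]
for all $v$, $j$, $u$, $y$, and $s\ne0$ with $V_v(y)$ and $V_v(y+su)$ finite.

(b) Let all difference quotients of $F:[s_0,s_1]\to\R$ lie in a compact subset of the interior of $I_j(u)$. Then there is an instance in which, for every $s\in[s_0,s_1]$, every optimal dispatch at the root with position $su$ has $x_j=F(s)$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:proofs}. \end{proof}

The instance in (b) uses random unit availability and scenario-dependent convex payments, made only at the leaves.

\subsection{Explicit Response Intervals}
The set $\Ec$ can contain infinitely many directions, but $I_j(u)$ always has a finite description. If $u=\theta a_j$, then \eqref{eq:I} gives $I_j(u)=\conv\{0,-\theta\}$. For the other cases, let
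\[
S_j:=\{0\}\cup\{-u_i/a_{ij}: a_{ij}\neq0\}.
\]

One more construction is needed when each commodity is touched by at most two units. View the shared commodities as edges between units and choose a spanning tree. Commodity $i$ has the balance equation $u_i+\sum_ka_{ik}x_k=0$. The equations of the tree give $x_j=\tau_k(x_k)$ for affine bijections $\tau_k$, with $\tau_j$ the identity. In the variables $\tilde x_k:=\tau_k(x_k)$, the equation of a shared commodity reads $\tilde x_l=\lambda_i(\tilde x_k)$ for an affine bijection $\lambda_i$. That of an unshared commodity reads $\tilde x_k=z_i$. Let the finite set $Z$ consist of
\begin{itemize}
\item the numbers $z_i$;
\item the fixed point of each $\lambda_i$ whose slope is not $1$;
\item the numbers $\tau_k(0)$ for $k\neq j$, provided that $n\ge3$.
\end{itemize}
Let $J$ be the smallest closed interval, possibly empty or unbounded, with $Z\subseteq J$ and $\lambda_i(J)=J$ for all $i$.

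\begin{theorem}[Response intervals of all plants]\label{thm:formula}
Let the plant be reduced, and let $u$ not be a multiple of $a_j$. The following cases are exhaustive.

(i) If some commodity is touched by at least three units and $\rank[A\ u]\ge3$, then $I_j(u)=\R$.

(ii) If $n\ge2$ and $\rank[A\ u]=2$, then
\[
I_j(u)=\conv\big(S_j\cup\{\theta_{jk}:k\ne j\}\big),
\]
where $\theta_{jk}$ is defined by $u+\theta_{jk}a_j\in\R a_k$.

(iii) If each commodity is touched by at most two units, then $I_j(u)=\conv(S_j\cup J)$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:proofs}. \end{proof}

The interval $J$ is easy to find. If $Z$ is empty or every $\lambda_i$ is the identity, then $J=\conv Z$. Otherwise, note that the $\lambda_i$ must fix the midpoint of a bounded invariant interval and the endpoint of an invariant half-line. So $J=\R$ unless they have a common fixed point $c$. In that case $J$ is the first of $\conv(Z\cup(2c-Z))$, $[c,\infty)$, $(-\infty,c]$, and $\R$ that contains $Z$ and is invariant.

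\subsection{Optimal Dispatch Properties and Insights}
\begin{itemize}
\item \emph{Offline certification:} Computing $I_j(u)$ takes polynomially many arithmetic operations in $d$ and $n$. It needs no tariff, forecast, or horizon.
\item \emph{Monotonicity:} Every instance has an optimal policy with unit $j$ monotone along $u$ exactly when $0$ is not interior to $I_j(u)$. The unit then passes between its flow limits at most once, which is the threshold structure.
\item \emph{Sensitivity:} A bound on the reaction to a shock, uniform over instances, exists exactly when $I_j(u)$ is bounded.
\item \emph{Loss of structure:} In case (i), every Lipschitz curve on a bounded range is an optimal response. This applies, for example, to three loads that share one net meter and each serve their own product quota.
\end{itemize}

\section{Special Cases: Monotone Plants and WDPs}\label{sec:special}
\subsection{Plants That Are Monotone in Renewables}
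Renewable energy shifts the position along $e_1$. Call a plant \emph{monotone} if every instance has an optimal policy in which each $x^*_{vj}$ is a monotone function of $y_1$. Multiplying a column, or a non-electric row, by a nonzero number only changes a unit of measure or an orientation. We call this \emph{rescaling}.

\begin{theorem}[Classification]\label{thm:class}
A reduced plant is monotone if and only if, after rescaling and relabeling units, it has one of the following forms.

(A) Each non-electric row has at most one positive and at most one negative entry. Apart from a possible grid unit, at most one unit touches electricity.

(B) Each non-electric row is of the form $\epsilon_k$ or $\epsilon_k-\epsilon_l$, and the electricity row is $\epsilon_1+\epsilon_2$.

(C) The electricity row is $(1,1,1)$ and every other row is $(1,-\gamma,0)$, for one $\gamma>0$. The third column may be absent.
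\end{theorem}
\begin{proof} See Appendix~\ref{app:proofs}. \end{proof}

Form (A) is the setting of lattice arguments \cite{Topkis}. Form (B) consists of networks with unit gains and includes serial systems \cite{CS}. Form (C) is the plant \eqref{eq:wdp}, with an optional grid unit. Hence, among reduced plants with a grid unit and at least two other electric technologies, the hybrid WDP is the only monotone one.

\subsection{WDPs with Storage and Quotas}
\begin{corollary}[Real-time WDP dispatch]\label{cor:WDP}
Suppose that storage is lossless and that conversion ratios are fixed for each commodity in which a position is kept. The responses of the RODP and TDP to renewable energy have the following intervals.
\begin{center}\normalfont\footnotesize
\begin{tabular}{@{}clcc@{}}
\toprule
& Positions kept & $I_r(e_1)$ & $I_h(e_1)$\\ \midrule
1 & Net electricity & $[0,1]$ & $[-1,0]$\\
2 & Net electricity, battery & $[0,1]$ & $[-1,0]$\\
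3 & Net electricity, water & $[0,1]$ & $[-1,0]$\\
4 & Battery, water & $[0,1]$ & $[-1,0]$\\
5 & Net electricity, water, battery & $\R$ & $\R$\\
6 & Net electricity, water, TDP fuel & $\R$ & $\R$\\
\bottomrule
\end{tabular}
\end{center}
In row 4, electricity is billed in each period through a grid unit, and $y_1$ is the state of charge. Row 6 assumes $\alpha\ne\eta$. In rows 3 and 4, $I_r(e_2)=[-1/\alpha,0]$ and $I_h(e_2)=[-1/\eta,0]$.
\end{corollary}
\begin{proof} See Appendix~\ref{app:proofs}. \end{proof}

Rows 1--4 carry the monotonicity found in \cite{ABA} over to the optimal causal policy. Rows 4 and 5 describe the same hardware and differ in whether electricity is netted across decision periods. The billing rule therefore decides whether the structure is guaranteed.

\section{Numerical Results}\label{sec:num}
We give two exact examples with the coefficients $\alpha=300$ and $\eta=90$~m$^3$/MWh from \cite{ABA}, so that $\gamma:=\alpha/\eta=10/3$. Levels are deviations from a nominal schedule, and flow limits do not bind. A two-price payment is a linear term plus a multiple of the absolute imbalance. We let linear unit costs cancel the linear terms, so a plan with no penalized imbalance is optimal. The initial renewable surplus is $s$.

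\subsection{Tank and Battery}
Only the charger can move in period 1 ($c_1$), and only the RODP in period 2 ($r_2$). Then one of two scenarios is revealed. In the first, the charger moves ($c_3$), and electricity and battery imbalances are penalized. In the second, the TDP moves ($h_3$), and electricity and water imbalances are penalized. Zero penalty requires
\begin{align*}
s-c_1-r_2-c_3&=0, & c_1+c_3&=0,\\
s-c_1-r_2+h_3&=0, & \gamma r_2+h_3&=0 .
\end{align*}
The unique solution has $r_2=s$ and $c_1=-\gamma s$. One more MWh of renewable energy makes the battery \emph{discharge} $10/3$~MWh more. If the scenario were known, $c_1=0$ would be optimal in both cases.

\subsection{Fuel Quota}
The RODP and TDP now move in turn, at levels $r_1,h_2,r_3,h_4$. The plant may be locked without warning after period 2, with electricity penalized, or after period 3, with water penalized. Otherwise electricity and fuel are penalized after period 4. Zero penalty requires
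\begin{align*}
s-r_1+h_2&=0, & \gamma(r_1+r_3)+h_2&=0,\\
h_2+h_4&=0, & s-r_1-r_3+h_2+h_4&=0 .
\end{align*}
Hence $r_1=(1-\gamma)s=-\tfrac73s$, so the RODP turns down as renewables increase. In Theorem~\ref{thm:formula}(iii), this slope is part of the orbit $1,-\tfrac73,\tfrac{79}9,-\tfrac{763}{27},\dots$ of the map $t\mapsto1-\gamma t$.

\section{Conclusion}\label{sec:conc}
For plants with fixed conversion ratios, lossless storage, and separable convex costs, one explicit interval describes how each unit can respond to a shock. The hybrid WDP is an exceptional case in which this interval forces monotone dispatch. Once water is tracked, a battery under multi-period netting removes that guarantee, as does a fuel quota when $\alpha\ne\eta$.

Three questions remain. We do not treat storage losses or nonlinear conversion between tracked commodities. We characterize one unit's response at a time, rather than the joint response of all units. Finally, we do not quantify how much profit a monotone rule loses on measured data when the optimal policy is not monotone.

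\begin{thebibliography}{99}\footnotesize
\bibitem{ABA} A.~S. Alahmed, A.~Botterud, and S.~Amin, ``Optimal scheduling of electricity and water in renewable-colocated desalination plants,'' arXiv:2601.02243, 2026.
\bibitem{AT} A.~S. Alahmed and L.~Tong, ``On net energy metering X: Optimal prosumer decisions, social welfare, and cross-subsidies,'' \emph{IEEE Trans. Smart Grid}, vol.~14, no.~2, 2023.
\bibitem{JTZ} M.~Jeon, L.~Tong, and Q.~Zhao, ``Price-based distributed scheduling of flexible demands in energy communities,'' arXiv:2607.15570, 2026.
\bibitem{ELABA} N.~Engelman Lado, A.~S. Alahmed, A.~Botterud, and S.~Amin, ``Solar and storage under advanced net metering: Complementarity, and cost recovery,'' arXiv:2610.40650, 2026.
\bibitem{GA} M.~Geidl and G.~Andersson, ``Optimal power flow of multiple energy carriers,'' \emph{IEEE Trans. Power Syst.}, vol.~22, no.~1, 2007.
\bibitem{SM} J.~E. Smith and K.~F. McCardle, ``Structural properties of stochastic dynamic programs,'' \emph{Oper. Res.}, vol.~50, no.~5, 2002.
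\bibitem{Topkis} D.~M. Topkis, ``Minimizing a submodular function on a lattice,'' \emph{Oper. Res.}, vol.~26, no.~2, 1978.
\bibitem{CS} A.~J. Clark and H.~Scarf, ``Optimal policies for a multi-echelon inventory problem,'' \emph{Manage. Sci.}, vol.~6, no.~4, 1960.
\bibitem{GY} P.~Glasserman and D.~D. Yao, ``Monotone optimal control of permutable GSMPs,'' \emph{Math. Oper. Res.}, vol.~19, no.~2, 1994.
\bibitem{Zipkin} P.~Zipkin, ``On the structure of lost-sales inventory models,'' \emph{Oper. Res.}, vol.~56, no.~4, 2008.
\bibitem{CHH} X.~Chen, P.~Hu, and S.~He, ``Preservation of supermodularity in parametric optimization problems with nonlattice structures,'' \emph{Oper. Res.}, vol.~61, no.~5, 2013.
\bibitem{CLQ} X.~Chen, D.~Z. Long, and J.~Qi, ``Preservation of supermodularity in parametric optimization: Necessary and sufficient conditions on constraint structures,'' \emph{Oper. Res.}, vol.~69, no.~1, 2021.
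\bibitem{GV} F.~Granot and A.~F. Veinott, Jr., ``Substitutes, complements and ripples in network flows,'' \emph{Math. Oper. Res.}, vol.~10, no.~3, 1985.
\bibitem{GGZ} A.~Gautier, F.~Granot, and H.~Zheng, ``Qualitative sensitivity analysis in monotropic programming,'' \emph{Math. Oper. Res.}, vol.~23, no.~3, 1998.
\bibitem{CGV} I.~Ciurria-Infosino, F.~Granot, and A.~F. Veinott, Jr., ``Multicommodity production planning: Qualitative analysis and applications,'' \emph{Manuf. Serv. Oper. Manag.}, vol.~17, no.~4, 2015.
\bibitem{BM} M.~Boldrin and L.~Montrucchio, ``On the indeterminacy of capital accumulation paths,'' \emph{J. Econ. Theory}, vol.~40, no.~1, 1986.
\bibitem{Shostak} R.~Shostak, ``Deciding linear inequalities by computing loop residues,'' \emph{J. ACM}, vol.~28, no.~4, 1981.
\end{thebibliography}

\appendices
\section{Dispatch under Independent Renewables}\label{app:iid}
Theorem~\ref{thm:range}(b) uses random availability and random payments. Neither is needed to obtain the full range of slopes.

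\begin{proposition}[Independent renewables suffice]\label{prop:iid}
Let the plant be reduced, let $\sigma_1,\dots,\sigma_m\in I_j(e_1)$, and let $\delta>0$. There are $s_1<\dots<s_m$ and an instance in which
\begin{itemize}
\item the only randomness is an i.i.d.\ two-valued renewable output;
\item each unit has one strictly convex $C^2$ cost on a compact interval, the same at all nodes;
\item payments are nonrandom convex $C^2$ functions, made only in the last period;
\item the optimal root level of unit $j$ at position $se_1$ has derivative within $\delta$ of $\sigma_l$ at $s=s_l$, for each $l$.
\end{itemize}
\end{proposition}
\begin{proof} See Appendix~\ref{app:proofs}. \end{proof}

In particular, Theorem~\ref{thm:class} is unchanged if monotonicity is required only for such instances.

\section{Mathematical Proofs}\label{app:proofs}
\subsection{Two Lemmas}
Both lemmas temporarily drop the flow limits. Call an instance \emph{smooth} if all costs and payments are convex and $C^2$ on $\R$, and each $C_{vj}''$ is bounded away from zero. Let $\Kc$ be the convex cone of finite sums $\sum_mb_mb_m\T$ with $b_m\in\Ec$.

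\begin{lemma}[Curvature]\label{lem:hess}
In a smooth instance, $V_v$ and $G_v$ are convex and $C^2$ with Hessians in $\Kc$. So is the function obtained from $G_v$ by minimizing in \eqref{eq:V} over only a subset of the units.
\end{lemma}
\begin{proof}
The payments have this property because $e_i\in\Ec$. Sums, averages, and translations preserve it. It remains to treat the minimization over one unit, $y\mapsto\min_x\{C(x)+G(y+xa_k)\}$.

The minimizer is unique and, by the implicit function theorem, $C^1$ in $y$. Let $\kappa=C''$ and $H=\nabla^2G=\sum_mb_mb_m\T$ at the minimizer. The new function is convex and $C^2$, with Hessian
\begin{equation}\label{eq:short}
H-\frac{Ha_ka_k\T H}{\kappa+a_k\T Ha_k}
=\frac{\kappa H+\sum_{m<l}b_{ml}b_{ml}\T}{\kappa+a_k\T Ha_k},
\end{equation}
where $b_{ml}=b_m\wedge_kb_l$. The equality is Lagrange's identity: expanding the sum gives $(a_k\T Ha_k)H-Ha_ka_k\T H$. The right side lies in $\Kc$, and backward induction finishes the proof.
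\end{proof}

Call a unit \emph{locked} at a node if its level must be $0$, and \emph{free} if it may take any level at no cost.

\begin{lemma}[Realization]\label{lem:ridge}
For each $b\in\Ec$ and Lipschitz convex $\phi:\R\to\R$, some instance has root value $\phi(b\T y)$ and an optimal plan linear in $y$. It has no exogenous flows, only locked or free units, and payments only at the leaves.
\end{lemma}
\begin{proof}
For $b=e_i$, take one node with all units locked and $P_i=\phi$. Scalar multiples are absorbed into $\phi$.

Assume the claim for $b$ and $b'$. Put $\beta=a_k\T b$, $\beta'=a_k\T b'$, and $b''=\beta'b-\beta b'$. If $\beta'=0$, then $b''$ is a multiple of $b'$. Otherwise, let $L$ be the Lipschitz constant of $\phi$. Take a root at which only unit $k$ is free, with two equally likely subtrees of values $2\phi(\beta'b\T z)$ and $2L|\beta b'^{\top}z|$. At $z=y+xa_k$,
\[
G(z)=\phi(\beta'b\T z)+L|\beta b'^{\top}z|\ge\phi(b''^{\top}z)=\phi(b''^{\top}y),
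\]
because $a_k\T b''=0$. Equality holds at $x=-b'^{\top}y/\beta'$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:range}}
\emph{Part (a), smooth instances.} Minimize first over the units other than $j$. By Lemma~\ref{lem:hess}, the resulting Hessian is $H=\sum_mb_mb_m\T$ with $b_m\in\Ec$. With $\beta_m=a_j\T b_m$ and $\kappa=C_{vj}''$, the derivative of $x^*_{vj}$ along $u$ is
\begin{equation}\label{eq:slope}
-\frac{a_j\T Hu}{\kappa+a_j\T Ha_j}
=\sum_{m:\beta_m\ne0}\frac{\beta_m^2}{\kappa+\sum_l\beta_l^2}\Big(-\frac{u\T b_m}{\beta_m}\Big).
\end{equation}
The weights sum to at most one and $0\in I_j(u)$, so the derivative lies in $I_j(u)$. Integrating gives the claim.

\emph{Part (a), general instances.} For each cost or payment $f$, let $f_N(z)=\inf_w\{f(w)+N|z-w|\}$. For large $N$ this is convex and $N$-Lipschitz, and it increases pointwise to $f$. Mollify $f_N$ at radius $N^{-2}$ and add $z^2/N$. The resulting functions $f^N$ define a smooth instance, and
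\[
f_N(z)-1/N\le f^N(z)\le f(z)+(1+z^2)/N .
\]

Fix $v$ and $y$ with $V_v(y)<\infty$. By the upper bound, the smooth optimal values have limit superior at most $V_v(y)$. The smooth costs are at least $N$ times the distance to the bounded domains, less a constant. The smooth payments have fixed affine minorants. Hence the smooth optimal plans on the subtree of $v$ are bounded. The lower bound gives $\liminf f^N(z_N)\ge f(z)$ whenever $z_N\to z$, so every cluster point of these plans is optimal.

Define $x_v^*(y)$, for all $v$ and $y$, as the limit along one fixed nonprincipal ultrafilter on the integers $N$. This policy is optimal. It satisfies the claim because $I_j(u)$ is closed.

\emph{Part (b).} Choose $\sigma^-$ and $\sigma^+$ from the set whose hull is taken in \eqref{eq:I}, strictly below and strictly above all difference quotients of $F$. Then $F(s)-\sigma^-s$ and $\sigma^+s-F(s)$ are continuous and strictly increasing. Extend their inverses to bounded, continuous, strictly increasing functions $\phi'$ and $\psi'$ on $\R$. Their primitives $\phi$ and $\psi$ are Lipschitz and strictly convex. The function
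\begin{equation}\label{eq:two}
x\mapsto\phi(x-\sigma^-s)+\psi(\sigma^+s-x)
\end{equation}
has derivative $s-s=0$ at $x=F(s)$, which is thus its unique minimizer.

Lock all units but $j$ at the root, and give the root two equally likely subtrees. A nonzero $\sigma^\pm$ equals $-u\T b$ for some $b\in\Ec$ with $a_j\T b=1$, and then $x-\sigma^\pm s=b\T(su+xa_j)$. By Lemma~\ref{lem:ridge}, a subtree can therefore have twice the corresponding term of \eqref{eq:two} as its value. If $\sigma^\pm=0$, make that term the root cost of unit $j$ and give the subtree value zero. The root objective is now \eqref{eq:two}.

The optimal plans so constructed are bounded over $s\in[s_0,s_1]$. Impose flow limits that contain them. This keeps the optimal value and adds no optimal solutions. \hfill\qedsymbol

\subsection{Proof of Theorem~\ref{thm:formula}}
Associate with $b\in\Ec$ the \emph{derived equation} $\rho+w\T x=0$, written $(\rho;w)$, where $\rho=u\T b$ and $w=A\T b$. We also call $w$ derived. The vectors $e_i$ give the balance equations, and $\wedge_k$ eliminates $x_k$ between two equations. If $w_j\ne0$, the \emph{slope} of the equation is $-\rho/w_j$. By \eqref{eq:I}, $I_j(u)$ is the closed convex hull of $0$ and the slopes.

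If (iii) does not apply, then $n\ge3$ and $\rank A\ge2$. So the cases are exhaustive.

\subsubsection*{Case (ii)}
Each $b\in\Ec$ is a multiple of some $e_i$ or is orthogonal to some $a_k$. The first kind gives the slopes in $S_j$. For the second kind, $a_j\T b\ne0$ forces $k\ne j$, and the slope is $\theta_{jk}$. This slope is attained by $e_i\wedge_ke_l$ whenever rows $i,l$ and columns $j,k$ form a nonzero minor.

\subsubsection*{Case (i) with $\rank A=2$}
Let $X$ be the column space, so that $u\notin X$. A derived equation with $w\ne0$ is a line $\{z\in X:b\T(u+z)=0\}$. Let $S$ be the set of points where two nonparallel derived lines cross. The balance lines are not all parallel, and they have no common point because $u\notin X$. Thus $|S|\ge2$. By elimination, the line through any point of $S$ parallel to any $a_k$ is derived.

Take two more units $k,l$ and coordinates $(\xi,\zeta)$ on $X$ with $a_j=(1,0)$, $a_k\parallel(0,1)$, and $a_l\parallel(1,-1)$. Crossing horizontal and vertical lines gives $S=S_1\times S_2$. Crossing them with diagonal lines gives
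\[
S_1+(S_2-S_2)\subseteq S_1,\qquad S_2+(S_1-S_1)\subseteq S_2 .
\]
Since $|S|\ge2$, the second inclusion gives $|S_2|\ge2$. The first then makes $S_1$ unbounded in both directions. Each $\xi\in S_1$ is a slope, because its vertical line contains $\xi a_j$.

\subsubsection*{Case (i) with $\rank A\ge3$}
\emph{Step 1: a connected basis.} Order the units, starting from $j$, so that each later unit shares a commodity with an earlier one. Keep a unit if its column is independent of the earlier ones. A discarded unit touches only commodities touched by earlier kept units. So the kept set $K$ is connected, contains $j$, and has $|K|\ge3$. A derived $w$ is determined by its coordinates in $K$, and we write it in those coordinates.

By Gaussian elimination, each $\epsilon_k$ with $k\in K$ is derived. Eliminating with $\epsilon_k$ \emph{erases} entry $k$ of a derived vector. Hence two units of $K$ that share a commodity support a derived vector with exactly two nonzero entries. Eliminating along simple paths gives such a vector on $\{j,k\}$ for every $k\ne j$ in $K$.

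Rescale the columns other than $a_j$ so that these vectors are $\epsilon_j-\epsilon_k$. This changes neither $\Ec$ nor $I_j(u)$. Now every $\epsilon_k-\epsilon_l$ is derived, and eliminating with it \emph{moves} entry $k$ of a vector, adding it to entry $l$.

\emph{Step 2: some derived vector has at least three nonzero entries in $K$.} Suppose not. The coordinate of a unit outside $K$ is a linear form $\ell(w)=\sum_{k\in K}\ell_kw_k$. At least two $\ell_k$ are nonzero, since no two columns are proportional. Let $w$ be derived with support $\{k,l\}$, and let $\ell_m\ne0$ with $m\notin\{k,l\}$. Then $\ell_mw-\ell(w)\epsilon_m$ is derived, so $\ell(w)=0$.

Taking $w=\epsilon_k-\epsilon_l$ shows that all coefficients other than $\ell_m$ are equal. There are two choices of $m$ and $|K|\ge3$, so all coefficients are equal. Thus at most one unit lies outside $K$, and its coordinate vanishes on every derived vector with two nonzero entries in $K$. Every row of $A$ then has at most two nonzero entries, contrary to the hypothesis.

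\emph{Step 3: ratios.} Let $\Gamma$ be the set of $\gamma\ne0$ for which $\epsilon_k-\gamma\epsilon_l$ is derived. Entries can be moved through a vacant third coordinate, so $\Gamma$ does not depend on the ordered pair $(k,l)$. It is closed under inverses by swapping $k$ and $l$, and under products by elimination. So $\Gamma$ is a group.

By Step 2 and erasing, some derived vector has exactly three nonzero entries $w_1,w_2,w_3$, labeled so that $w_1w_2>0$. Erasing one entry shows that $-w_2/w_1$, $-w_3/w_2$, and $-w_1/w_3$ lie in $\Gamma$. Their product is $-1$. Moving the second entry onto the first gives $-(w_1+w_2)/w_3\in\Gamma$, and hence $(w_1+w_2)/w_1\in\Gamma$. This number exceeds one, so $\Gamma$ is unbounded in both directions.

\emph{Step 4: constants.} Let $\Phi_k\ne\emptyset$ be the set of $t$ for which $(t;\epsilon_k)$ is derived. A derived $(\rho;\epsilon_k-\gamma\epsilon_l)$ makes $t\mapsto\rho+\gamma t$ a bijection from $\Phi_l$ onto $\Phi_k$. So for each $\gamma\in\Gamma$, some affine map with multiplier $\gamma$ sends $\Phi_j$ onto itself.

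If $|\Phi_j|\ge2$, a multiplier above one makes $\Phi_j$ unbounded. The multiplier $-1$ makes it unbounded in both directions. The elements of $-\Phi_j$ are slopes, so $I_j(u)=\R$.

Otherwise each $\Phi_k$ is a singleton $\{c_k\}$. Erasing all but one nonzero entry shows that $\rho=\sum_kc_kw_k$ for every derived equation with $w\ne0$. For the balance equations, this says $u=\sum_kc_ka_k$. Since $u$ is not a multiple of $a_j$, some $c_k$ with $k\ne j$ is nonzero. The vectors $\epsilon_j-\gamma\epsilon_k$ with $\gamma\in\Gamma$ give the slopes $\gamma c_k-c_j$, so again $I_j(u)=\R$.

\subsubsection*{Case (iii)}
We compose two-variable equations around loops, as in \cite{Shostak}. Let $\Lambda$ be the group generated by the $\lambda_i$, so that $J=\overline{\conv}(\Lambda Z)$.

\emph{Upper bound.} By induction on eliminations, a derived equation with $w\ne0$ has one of two forms. The first is $\tilde x_l=f(\tilde x_k)$ with $k\ne l$ and $f\in\Lambda$. The second is $\tilde x_k=t$, where $t$ lies in the orbit of some $z_i$ or is the fixed point of an element of $\Lambda$ with multiplier other than $1$. Fixed points arise from two equations in the same two unknowns, and their set is $\Lambda$-invariant.

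These fixed points lie in $J$. Indeed, if one exists, then some $\lambda_i$ has multiplier other than $1$, so $J\ne\emptyset$. For $t\in J$, the fixed point of $f$ is a limit of forward or backward iterates of $t$, or equals $(t+f(t))/2$ when the multiplier is $-1$.

Thus the second form gives slopes in $J$. The first form gives slopes $f(\tau_k(0))$ with $k\ne j$, which lie in $J$ when $n\ge3$. When $n=2$, every elimination leaves at most one unknown. The first form then consists of the balance equations, whose slopes are in $S_j$.

\emph{Lower bound.} Elimination along the tree derives $\tilde x_k=\tilde x_l$ for all $k\ne l$. Together with $\tilde x_l=\lambda_i(\tilde x_k)$, this derives the equation of each fixed point in $Z$. An equation $\tilde x_k=t$ can be moved to any unit and transformed by any $\lambda_i^{\pm1}$. So the orbits of the $z_i$ and of these fixed points consist of slopes.

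Let $n\ge3$. As in Step 3, the set of $f$ for which $\tilde x_l=f(\tilde x_k)$ is derived is a group that does not depend on $(k,l)$. It contains every $\lambda_i$. So the orbit of $\tau_k(0)$ consists of slopes for each $k\ne j$. Hence $J\subseteq I_j(u)$, and $S_j\subseteq I_j(u)$ by definition. \hfill\qedsymbol

\subsection{Proof of Theorem~\ref{thm:class}}
For $b\in\Ec$, call $A\T b$ a \emph{point} if $b_1=1$ and a \emph{direction} if $b_1=0$. The electricity row $p^0$ is a point, and the other rows are directions. Directions are closed under scaling, and \eqref{eq:wedge} generates new vectors by three rules.
\begin{itemize}
\item[(R1)] Let $p$ be a point, and let $q$ be a direction or $p-p'$ for a point $p'$. If $q_k\ne0$, then $p-(p_k/q_k)q$ is a point.
\item[(R2)] If two points have $p_k=p'_k\ne0$, then $p-p'$ is a direction.
\item[(R3)] If $q,q'$ are directions, so is $q'_kq-q_kq'$.
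\end{itemize}
The nonzero slopes of unit $j$ are the numbers $-1/p_j$. By Theorem~\ref{thm:range}, the plant is monotone exactly when its units can be oriented so that all points are nonnegative. Call a vector an \emph{arc} if it has at most one positive and at most one negative entry.

\subsubsection*{Sufficiency}
For (A), scale a grid unit, if there is one, to $e_1$. Its coordinate is then $1$ on points and $0$ on directions, and we omit it. Reversing all other units if needed, we have $p^0\ge0$. Consider the family whose points are nonnegative with at most one nonzero entry and whose directions are arcs. Differences of its points are arcs. Rule (R1) with an arc keeps, moves, or deletes the positive entry, and (R3) maps arcs to arcs. So the family is closed under the rules.

For (B), set $\epsilon_0=0$. Consider the points $\epsilon_k+\epsilon_l$ and the multiples of $\epsilon_k-\epsilon_l$, for $0\le k,l\le n$. These directions are closed under (R3), and (R1) with such a direction replaces one index by another. Two points with a common nonzero index differ by such a direction. For two points with disjoint supports, (R1) returns one of them and (R2) does not apply. This family is closed as well.

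For (C), Theorem~\ref{thm:formula}(ii) gives $[-1,0]$ for the first two units. The grid unit has the same interval by \eqref{eq:I}.

\subsubsection*{Necessity}
Assume that all points are nonnegative. Let $p,q$ be as in (R1) with $q_kq_l>0$. Applying (R1) at $k$ and at $l$ gives two opposite inequalities, so
\begin{equation}\label{eq:prop}
p_kq_l=p_lq_k .
\end{equation}
This has two consequences.

First, \emph{every direction is an arc}. By (R1), a non-electric row that meets the support of a point lies in the span of the points. Its own support is then covered by supports of points. By connectivity, all rows lie in that span. If a direction had $q_kq_l>0$, then \eqref{eq:prop} would make columns $k$ and $l$ proportional.

Second, any two points satisfy
\begin{equation}\label{eq:star}
p'_k=0<p_k\ \text{ and }\ p'_l>0\quad\Longrightarrow\quad p_l\le p'_l .
\end{equation}
Otherwise \eqref{eq:prop} with $q=p-p'$ would give $p'_l=0$.

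If at most one non-grid unit touches electricity, we have (A). Two cases remain.

\emph{At least three units touch electricity.} Take any three, labeled $1,2,3$, and display only these coordinates. Suppose that two non-electric rows span a plane in them, with normal $\nu$.

If $\nu$ has one nonzero entry, say $\nu_3$, then (R3) gives the directions $\epsilon_1$ and $\epsilon_2$. By (R1), $(0,0,p_3^0)$ is a point. By (R2), $(p_1^0,p_2^0,0)$ is a direction, but it is not an arc.

Otherwise, say $\nu_1\nu_2\ne0$. Then (R3) gives the directions $(\nu_2,-\nu_1,0)$, which must be an arc, and $(0,\nu_3,-\nu_2)$. By (R1), there are points $p=(p_1^0+c,0,p_3^0)$ with $c>0$ and $p'=(p_1^0,*,0)$. This contradicts \eqref{eq:star}.

So on these three units, all non-electric rows are multiples of one arc. There is at most one grid unit, so this arc has two nonzero entries and the remaining unit is the grid unit. Every triple of electric units thus contains the grid unit, so there are exactly three electric units. Since rows are arcs, connectivity leaves room for no other unit. This is (C).

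\emph{Exactly two units touch electricity, and neither is a grid unit.} Scale so that $p^0=\epsilon_1+\epsilon_2$. If the non-electric rows have rank one on $\{1,2\}$, then each row that meets one of these units meets both, and no other unit. By connectivity, this is (C).

Otherwise, (R3) gives directions equal to $(1,0)$ and $(0,1)$ on $\{1,2\}$. So either of the first two coordinates of a point can be set to zero without changing the other. By \eqref{eq:star} with $p=p^0$, it follows that
\begin{equation}\label{eq:gap}
\text{no point has } 0<p_1<1 \text{ or } 0<p_2<1 .
\end{equation}

Join two units if a non-electric row meets both. Each component contains unit $1$ or $2$. Call the smaller such unit its root. By (R3) along simple paths, any two units of a component support a direction with two nonzero entries.

A direction $\epsilon_1-\gamma\epsilon_2$ with $\gamma>0$ takes a point equal to $(1,0)$ on $\{1,2\}$ to $(0,\gamma)$, and takes $(0,1)$ to $(1/\gamma,0)$. So $\gamma=1$ by \eqref{eq:gap}. For $k>2$, two directions $\epsilon_1-\gamma\epsilon_k$ and $\epsilon_1-\gamma'\epsilon_k$ with $0<\gamma<\gamma'$ would take $p^0$ to $(\gamma/\gamma')\epsilon_1+\epsilon_2$, contrary to \eqref{eq:gap}. The same holds for unit $2$.

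Hence the two-entry direction between a unit $k$ and its root $r$ is unique up to scale. Rescale the columns $k>2$ so that it is $\epsilon_r-\epsilon_k$. A two-entry row $\epsilon_k-\gamma\epsilon_l$ either involves $r$ or yields $\epsilon_r-\gamma\epsilon_l$ by (R3). In both cases $\gamma=1$, which is (B). \hfill\qedsymbol

\subsection{Proof of Corollary~\ref{cor:WDP}}
In rows 1 and 2, $a_r=-e_1$ and $a_h=e_1$, so \eqref{eq:I} applies directly.

In rows 3 and 4, use Theorem~\ref{thm:formula}(ii). For $u=e_1$, we have $S_r=\{0,1\}$, $S_h=\{0,-1\}$, $\theta_{rh}=\eta/(\alpha+\eta)$, and $\theta_{hr}=-\alpha/(\alpha+\eta)$. For $u=e_2$, we have $S_r=\{0,-1/\alpha\}$, $S_h=\{0,-1/\eta\}$, and $\theta_{rh}=\theta_{hr}=-1/(\alpha+\eta)$. A grid unit contributes only values already in $S_j$.

In row 5, the RODP, TDP, and charger touch electricity and have independent columns. Theorem~\ref{thm:formula}(i) applies.

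In row 6, use Theorem~\ref{thm:formula}(iii), with electricity as the spanning tree and $\gamma=\alpha/\eta\ne1$. For the RODP, water gives $\lambda(t)=1-\gamma t$ and fuel gives $z=1$. For the TDP, $\lambda(t)=-1-t/\gamma$ and $z=0$. In both cases $z$ is not fixed, and the multiplier is negative and different from $-1$. So $J=\R$. \hfill\qedsymbol

\subsection{Proof of Proposition~\ref{prop:iid}}
Use the complete binary tree with $T$ levels, equal probabilities, and flows $\pm e_1$. Translating the final electricity payment turns these flows into the outputs $0$ and $2$.

\emph{Step 1: choosing curvatures.} Consider a smooth instance with payments only at the leaves. By \eqref{eq:G}, \eqref{eq:short}, and \eqref{eq:slope}, the root Hessian and slope depend only on the second derivatives of the costs and payments along the optimal plan. Treat these as free positive parameters, one for each node and unit and one for each leaf and commodity.

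We claim that for each $b\in\Ec$ and all large $T$, the matrix $bb\T$ is a limit of root Hessians. Letting a unit's curvature tend to infinity makes its step \eqref{eq:short} the identity. This yields $e_ie_i\T$ at a leaf and lets us add levels. Scaling all parameters scales the Hessian. Finally, suppose that the children's Hessians tend to $bb\T$ and $b'b'^{\top}$, and that $b''=b\wedge_kb'\ne0$. Let the curvature of unit $k$ tend to zero and the others to infinity. Then \eqref{eq:short} tends to a positive multiple of $b''b''^{\top}$. This proves the claim.

Now place a root above two children with Hessians near $bb\T$, and make all root curvatures except that of unit $j$ large. As that curvature varies, \eqref{eq:slope} approximates any number between $0$ and $-b_1/a_j\T b$. So for one $T$ and each $l$, some parameter set gives a slope within $\delta$ of $\sigma_l$.

\emph{Step 2: distinct operating points.} Take the costs $x^2/(2R_k)$ and final payments $D_iz^2/2$, with $R$ and $D$ positive diagonal matrices. With $t$ periods remaining, the value function has Hessian $H(t)=(D^{-1}+tARA\T)^{-1}$. From the root position $se_1$, after the flows $\xi_1,\dots,\xi_{t-1}\in\{\pm1\}$, its gradient along the optimal plan is
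\[
\mu_v=sH(T)e_1+\sum_{\tau<t}\xi_\tau H(T-\tau)e_1 .
\]
The dispatch is $-RA\T\mu_v$, and the final position is $D^{-1}\mu_v$.

For $f\in\{a_1,\dots,a_n,e_1,\dots,e_d\}$, put $\varphi_f(t)=f\T H(t)e_1$. Its Taylor coefficient of $(-t)^N$ is $f\T D(ARA\T D)^Ne_1$, a sum over walks from commodity $1$ in the bipartite graph. Choose $i$ with $f_i\ne0$ and a shortest walk of positive length from $1$ to $i$. No other walk has the same monomial in $(D,R)$. So for generic $(D,R)$, every $\varphi_f$ is nonconstant.

Diagonalization gives $\varphi_f(t)=\sum_l\omega_l/(1+t\theta_l)$ with distinct $\theta_l\ge0$ and nonzero $\omega_l$. The largest value $\theta^*$ is positive. A nontrivial combination $\sum_{k=1}^Tc_k\varphi_f(kt)$ has a pole at $-1/(k^*\theta^*)$, where $k^*$ is the largest index with $c_k\ne0$. It therefore has finitely many zeros.

Replace $R$ by $tR$ for a suitable $t>0$. Then no nontrivial combination of $\varphi_f(1),\dots,\varphi_f(T)$ with coefficients in $\{0,\pm1,\pm2\}$ vanishes. For widely spaced $s_1<\dots<s_m$, the numbers $f\T\mu_v$ are thus distinct over all pairs $(v,l)$. So the levels of each unit are distinct, and so are the final positions in each commodity.

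\emph{Step 3: installing the curvatures.} Modify each marginal cost and marginal payment near these finitely many points. Keep it $C^1$ with positive derivative, keep its values at the points, and set its derivatives there to the parameters of Step 1. The first-order conditions are unchanged, so the same plans are optimal at $s_1,\dots,s_m$. The root slopes are now those of Step 1. Flow limits that contain all these plans in their interiors do not affect the slopes. \hfill\qedsymbol

\end{document}
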